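# On the Sample Complexity of Comparing Ising Models at Any Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

How many samples are needed to decide whether two unknown Ising models on $n$ spins are equal or $\epsilon$-far in total variation? With unrestricted interactions, the only general approach has been to learn both models, which takes $\Theta(n^2/\epsilon^2)$ samples. We show that the answer is $\tilde\Theta(n^2/\epsilon+n/\epsilon^2)$. First, for any two distributions whose log density ratio lies in a known $d$-dimensional space, we give a test that uses $O(\sqrt d/\epsilon^2+d\log^{3/2}(e/\epsilon)/\epsilon)$ samples. It needs no bound on the features or parameters. The proof adapts a divergence identity used to analyze the privacy of GAN-generated samples. Next, we prove that Ising models require $\Omega(n/\epsilon^2+n^2/(\epsilon\log n))$ samples. Testing is therefore almost as hard as learning at constant accuracy, and cheaper by a factor of order $n$ at high accuracy.

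## 1 Introduction

Ising models, also called fully visible Boltzmann machines, are among the simplest generative models for high-dimensional data. A basic evaluation task is *closeness testing*: given samples from two unknown models $\mu$ and $\nu$, decide whether $\mu=\nu$ or $d_{\mathrm{TV}}(\mu,\nu)\ge\epsilon$. For unstructured discrete distributions and for product distributions, this takes polynomially fewer samples than learning (Chan et al., 2014; Canonne et al., 2017).

For Ising models, it has been unclear whether any such saving exists. Daskalakis et al. (2019) initiated the study of testing these models, and their guarantees degrade as interactions become stronger, that is, as the temperature falls. The best published bound that holds at every temperature is the learning bound $O(n^2/\epsilon^2)$ (Devroye et al., 2020).

We determine the sample complexity up to logarithmic factors. Our starting point is the analysis of GAN-generated samples by Lin et al. (2021), which rests on the identity
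$$
d_{\mathrm{KL}}(\mu,\nu)+d_{\mathrm{KL}}(\nu,\mu)=\int(\rho_\mu-\rho_\nu)\log\frac{\rho_\mu}{\rho_\nu},\tag{1}
$$
where $\rho_\mu,\rho_\nu$ are the densities. They use two properties of (1). If the log ratio lies in the span of the discriminators, the divergence is a difference of discriminator means. The integrand is also pointwise nonnegative, so any part of the domain can be discarded without cancellation. We use the second property to reweight and clip the discriminators, which removes all dependence on the size of the parameters.

- **For general families**, we show that $O(\sqrt d/\epsilon^2+d\log^{3/2}(e/\epsilon)/\epsilon)$ samples suffice whenever the log ratio lies in a known space of dimension $d$. This covers every exponential family, even when the base measure is unknown.

- **For Ising models**, where $d=\Theta(n^2)$, we show that $\Omega(n/\epsilon^2+n^2/(\epsilon\log n))$ samples are necessary. For constant $\epsilon$, this is within a factor $O(\log n)$ of the cost of learning. For $\epsilon\le1/(n\log^{3/2}n)$, it matches our upper bound up to a constant.

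Section 2 gives definitions and reviews earlier work. Section 3 proves the upper bound and Section 4 the lower bound. Section 5 lists what remains open. The lemmas are proved in the appendix.

## 2 Background and Related Work

**Ising models.** An Ising model on $n$ spins is a distribution on $\{0,1\}^n$ with
$$\rho(x)\propto\exp\Big(\sum_{i\le j}\theta_{ij}x_ix_j\Big),\qquad\theta_{ij}\in\mathbb R .$$
An affine change of variables gives the usual $\pm1$ form with external fields. We do not restrict the graph, the signs or the magnitudes of the parameters.

**Closeness and identity testing.** A closeness test receives $m$ independent samples from each of $\mu$ and $\nu$. With probability at least $2/3$, it must accept if $\mu=\nu$ and reject if $d_{\mathrm{TV}}(\mu,\nu)\ge\epsilon$. *Identity testing* is the easier problem in which $\nu$ is known. On an alphabet of size $k$, identity testing takes $\Theta(\sqrt k/\epsilon^2)$ samples, with the lower bound due to Paninski (2008). Closeness testing takes $\Theta(k^{2/3}/\epsilon^{4/3}+\sqrt k/\epsilon^2)$ samples (Chan et al., 2014).

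**Discriminators and divergences.** For a class $\mathcal F$ of real functions, let $\operatorname{span}\mathcal F$ be the linear span of $\mathcal F$ and the constants. Let $d_{\mathcal F}(\mu,\nu)=\sup_{f\in\mathcal F}|\mathbb E_\mu f-\mathbb E_\nu f|$. Suppose the log ratio is a constant plus a combination of discriminators whose coefficients have $\ell_1$ norm $\Gamma$. Then (1) and Pinsker's inequality give
$$
4\,d_{\mathrm{TV}}(\mu,\nu)^2\le d_{\mathrm{KL}}(\mu,\nu)+d_{\mathrm{KL}}(\nu,\mu)\le\Gamma\,d_{\mathcal F}(\mu,\nu).\tag{2}
$$
The second inequality is due to Zhang et al. (2018); see also Bai et al. (2019). Lin et al. (2021, Lemmas 4 and 5) combine it with the nonnegativity of the integrand in (1) to obtain privacy guarantees. Inequality (2) also gives a closeness test, which compares empirical discriminator means. The cost of that test grows with $\Gamma$.

**Testing graphical models.** Daskalakis et al. (2019) use (1) for independence and identity testing of Ising models. Bayesian networks are treated by Canonne et al. (2017), Daskalakis and Pan (2017), and Canonne et al. (2026). Bun et al. (2026) study testing against a general class of distinguishers. Our results differ from this literature in three ways.

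(1) Earlier Ising testers depend on the interaction strengths, assume special structure such as a tree, or pay the full cost of learning. Our test does none of these.

(2) The strongest lower bound for our problem that we can extract from published work is $\Omega(n^{4/3}/\epsilon^{4/3}+n/\epsilon^2)$. It follows by encoding an alphabet of size $\Theta(n^2)$ in $n$ spins and applying Chan et al. (2014). We raise the exponent of $n$ to $2$, which is optimal.

(3) Our lower bound is information-theoretic and concerns total variation. Bezáková et al. (2020) prove computational hardness of identity testing, and Gangrade et al. (2020) prove lower bounds for detecting changes in the graph.

**Logistic regression.** A linear model for a log density ratio is equivalent to a logistic model for the source of each sample (Qin, 1998). Minimax tests of the global null in logistic regression are known under conditions on the design (Ma et al., 2021). We need such a test for an arbitrary design. Ours combines a quadratic statistic with scan statistics, as is common in sparse detection (Ingster et al., 2010).

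## 3 Bounds on Testing with Linear Discriminators

We make two assumptions about the distributions $\mu,\nu$ and the discriminator class $\mathcal F$.

- **(A1)** The distributions are mutually absolutely continuous, and $\log(\rho_\mu/\rho_\nu)\in\operatorname{span}\mathcal F$.
- **(A2)** The space $\operatorname{span}\mathcal F$ is known and has dimension at most $d$.

Throughout, $\|\cdot\|$ is the Euclidean norm, and scalar functions act on vectors coordinatewise. For $0<\epsilon\le1$, let
$$
L=\log(e/\epsilon),\qquad m=\Big\lceil C_0\Big(\frac{\sqrt d}{\epsilon^2}+\frac{dL^{3/2}}{\epsilon}\Big)\Big\rceil,\tag{3}
$$
where $C_0$ is a sufficiently large absolute constant. Define the *clipped energy* of $v\in\mathbb R^m$ and a quantizer $Q$ by
$$
\mathcal E(v)=\sum_i\min\{v_i^2,1\},\qquad Q(t)=\eta\Big\lfloor\frac{\operatorname{clip}(t)}{\eta}\Big\rfloor,\qquad\eta=\frac1{\lceil25600/\epsilon^2\rceil},
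$$
where $\operatorname{clip}$ is the projection onto $[-25,25]$. Let $\mathcal B$ be the set of powers of two in $(\epsilon m/16,\,m/2]$. Then $|\mathcal B|\le4L$ and $\sum_{b\in\mathcal B}b\le m$.

For a label vector $y\in\{\pm1\}^m$ and a finite set $\mathcal C\subset\mathbb R^m$, the subroutine $\mathrm{Scan}(\mathcal C,\delta)$ rejects if
$$\langle y,c\rangle>\|c\|\sqrt{2\log(|\mathcal C|/\delta)}\quad\text{for some }c\in\mathcal C.$$
The test also uses a power of two $r=O(L)$, which is fixed in (5).

> **Algorithm 1: Closeness test.**
>
> **Input:** $m$ samples from each of $\mu$ and $\nu$. **Output:** accept or reject.
>
> 1. For each $i\le m$, draw a uniform sign $y_i$. Let $x_i$ be the $i$-th sample from $\mu$ if $y_i=1$, and the $i$-th sample from $\nu$ otherwise.
> 2. Let $U=\{(f(x_1),\dots,f(x_m)):f\in\operatorname{span}\mathcal F\}$. Run $\mathrm{Scan}(Q(U),1/100)$.
> 3. For each $b\in\mathcal B$:
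>    - (a) Take $W_b$ from Lemma 1 with $\lambda=d/b$. Let $\Pi_b$ be the orthogonal projector onto $W_bU$.
>    - (b) Reject if $T_b:=y^\top\Pi_by-\operatorname{tr}\Pi_b>20\sqrt{dm/b}$.
>    - (c) Take $\phi_1,\dots,\phi_m$ from Lemma 2 applied to $W_bU$. Let $\mathcal C_{b,k}$ be the set of all $Q(h)$ with $h$ in the span of some $k$ of these vectors. For $k=1,\dots,m$, run $\mathrm{Scan}\big((I-\Pi_b)\mathcal C_{b,k},\,2^{-k}/(400L)\big)$.
> 4. Accept if no step has rejected.

**Theorem 1 (Achievability).** *Under (A1) and (A2), Algorithm 1 is a closeness test with error probability at most $0.1$. It uses*
$$
O\Big(\frac{\sqrt d}{\epsilon^2}+\frac{d\log^{3/2}(e/\epsilon)}{\epsilon}\Big)
$$
*samples from each distribution.*

The theorem follows from a statement about logistic regression with a fixed design.

**Proposition 1 (Arbitrary designs).** *Let $m$ be as in (3), and let $U\subseteq\mathbb R^m$ be any subspace of dimension at most $d$. Let $f\in U$, and let $y_1,\dots,y_m$ be independent signs with mean vector $a=\tanh f$. Steps 2–4 of Algorithm 1, run with this $U$, reject with probability at most $0.03$ if $f=0$. They reject with probability at least $0.99$ if $\|a\|_1>\epsilon m/2$.*

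**Discussion.** The term $\sqrt d/\epsilon^2$ is the usual cost of a chi-squared test with $d$ degrees of freedom. That test alone is not enough here. A few huge coordinates of $f$ can make $\tanh f$ almost orthogonal to $U$, and the tester does not know which coordinates these are. We show that, after reweighting, the effect of the huge coordinates has a description much shorter than the signal's energy. A scan can therefore afford to search over all such descriptions.

### 3.1 Proof of Theorem 1

Let $f=\frac12\log(\rho_\mu/\rho_\nu)$. The points $x_i$ are i.i.d. from $(\mu+\nu)/2$. Given these points, the labels are independent with means
$$
a_i=\frac{\rho_\mu(x_i)-\rho_\nu(x_i)}{\rho_\mu(x_i)+\rho_\nu(x_i)}=\tanh f(x_i).
$$
By (A1), the vector $(f(x_i))_i$ lies in $U$. If $\mu=\nu$, it is zero almost surely.

In general, $\mathbb E|a_i|=d_{\mathrm{TV}}(\mu,\nu)$ and $|a_i|\le1$, so the variance of $\|a\|_1$ is at most its mean. If $d_{\mathrm{TV}}(\mu,\nu)\ge\epsilon$, Chebyshev's inequality gives
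$$\mathbb P\big[\|a\|_1\le\epsilon m/2\big]\le\frac4{\epsilon m}\le0.01.$$
Applying Proposition 1 conditionally on the points proves the theorem.

On infinite domains, the test can be chosen measurably. There are finitely many decision rules on $\{\pm1\}^m$. For each rule, the set of $m\times d$ design matrices for which it meets the guarantees of Proposition 1 is closed. We may therefore use the first rule that meets them. ∎

### 3.2 Proof of Proposition 1

We first build a vector that is well correlated with $a$ and has a short description modulo a known subspace. We then show that one of the statistics detects it.

The first lemma limits the influence of individual coordinates.

**Lemma 1 (Reweighting; Cohen et al., 2015).** *Let $U\subseteq\mathbb R^m$ be a subspace of dimension at most $d$, and let $\lambda>0$. There is a diagonal matrix $W$, with diagonal entries in $[0,1]$ and at most $d/\lambda$ of them different from $1$, such that $v_i^2\le\lambda\|v\|^2$ for all $v\in WU$ and all $i$.*

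(Proof in Appendix A.) Equivalently, the projector onto $WU$ has diagonal entries at most $\lambda$. Every vector in such a subspace splits into a short part and a sparse part.

**Lemma 2 (Decomposition).** *Let $r$ be a power of two. Let $U'\subseteq\mathbb R^m$ be a subspace with $v_i^2\le\|v\|^2/(800r)$ for all $v\in U'$ and all $i$. There are $\phi_1,\dots,\phi_m\in U'$ such that every $v\in U'$ can be written as $v=g+h$, where*

- *$g\in U'$ and $\|g\|^2\le2\mathcal E(v)$;*
- *$h$ is a linear combination of at most $\mathcal E(v)/r$ of the $\phi_i$.*

(Proof in Appendix B.) The next lemma is our substitute for (2). It uses $a_if_i\ge0$, which is the nonnegativity of the integrand in (1), and it involves no norm of $f$.

**Lemma 3 (Clipped discriminator).** *Let $a=\tanh f$ and $v=Wf$, where $W$ is diagonal with entries in $[0,1]$. Suppose that $E:=\mathcal E(v)\ge4m\eta$ and that $v=g+h$ with $\|g\|^2\le2E$. Then $u=g+Q(h)$ satisfies*
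$$\langle a,u\rangle\ge E/4,\qquad\|u\|\le29\sqrt E .$$

(Proof in Appendix C.) We also need to count the quantized vectors, and to find a scale at which reweighting leaves enough energy.

**Lemma 4 (Counting).** *If $V\subseteq\mathbb R^m$ is a subspace of dimension at most $k$, where $1\le k\le m$, then $|Q(V)|\le\big(50em/(\eta k)\big)^k$.*

**Lemma 5 (Choice of scale).** *If $\|\tanh f\|_1\ge\epsilon m/2$, then some $b\in\mathcal B$ has the following property. For every diagonal $W$ with at most $b$ diagonal entries different from $1$,*
$$\mathcal E(Wf)\ge\frac{\epsilon^2m^2}{6400\,b}\Big(\frac1{L^2}+\sqrt{\frac bm}\Big).$$

(Proofs in Appendices D and E.)

**Choice of constants.** By Lemma 4,
$$|\mathcal C_{b,k}|\le\Big(\frac{em}k\Big)^k\Big(\frac{50em}{\eta k}\Big)^k.$$
Hence there is an absolute constant $C_1$, independent of $C_0$ and $r$, such that
$$
\frac mk\le\frac{12800\,r}{\epsilon^2}\quad\Longrightarrow\quad2\log\big(400L\,2^k|\mathcal C_{b,k}|\big)\le C_1k(L+\log r).\tag{4}
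$$
Let $r$ be the least power of two with
$$
C_1(L+\log r)/r\le464^{-2}.\tag{5}
$$
Then $r=O(L)$. For $C_0$ large enough, every $b\in\mathcal B$ satisfies $d/b\le16/(C_0L)\le1/(800r)$. Thus Lemma 2 applies in step 3(c).

**The case $f=0$.** The labels are uniform. By Hoeffding's inequality and a union bound, $\mathrm{Scan}(\mathcal C,\delta)$ rejects with probability at most $\delta$. All scans together therefore reject with probability at most $0.02$.

Each $T_b$ has mean zero and variance at most $2\|\Pi_b\|_F^2\le2d$. By Chebyshev's inequality, the quadratic tests together reject with probability at most $\sum_b b/(200m)\le0.005$.

From now on, assume $\|a\|_1>\epsilon m/2$. For any fixed unit vector $\zeta$, the statistic $\langle y,\zeta\rangle$ has mean $\langle a,\zeta\rangle$ and variance at most $1$.

**The case $\|a\|^2\ge C_0dL$.** Let $E=\mathcal E(f)$. Then $E\ge\|a\|^2\ge\epsilon^2m/4\ge4m\eta$. Apply Lemma 3 with $W=I$, $g=0$ and $h=f$. The vector $u=Q(f)\in Q(U)$ satisfies
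$$\langle a,u\rangle/\|u\|\ge\sqrt E/116.$$

Since $m\le4C_0d/\epsilon^2$, Lemma 4 gives $2\log(100|Q(U)|)=O(d(L+\log C_0))$. For large $C_0$, this is at most $E/232^2$. By Chebyshev's inequality, step 2 rejects with probability at least $1-232^2/E\ge0.99$.

**The case $\|a\|^2<C_0dL$.** Take $b$ from Lemma 5. Write $\Pi=\Pi_b$, $v=W_bf$ and $E=\mathcal E(v)$. Lemma 5 and (3) give
$$
E\ge\frac{\epsilon^2m}{6400}\ge4m\eta,\qquad E\ge\frac{C_0}{6400}\sqrt{\frac{dm}b},\qquad E\ge\frac{C_0^2d^2L}{6400\,b}.\tag{6}
$$

Decompose $v=g+h$ by Lemma 2, and let $u=g+Q(h)$. Since $\Pi g=g$, we have the orthogonal decomposition
$$u=\Pi u+c,\qquad c=(I-\Pi)Q(h).$$
By Lemma 3, both parts have norm at most $29\sqrt E$, and at least one has inner product at least $E/8$ with $a$.

*Suppose first that $\langle a,c\rangle\ge E/8$.* Then $h\ne0$, so $k:=\lfloor E/r\rfloor\ge1$ and $Q(h)\in\mathcal C_{b,k}$. We have $k\ge E/(2r)$, so (6) implies the hypothesis of (4). By (4) and (5), the threshold of the corresponding scan is at most $\|c\|\sqrt E/464$.

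On the other hand, $\langle a,c\rangle/\|c\|\ge\sqrt E/232$. This scan therefore rejects with probability at least $1-464^2/E$, which is at least $0.99$ for large $C_0$ by (6).

*Suppose instead that $\langle a,\Pi u\rangle\ge E/8$.* Then $S:=\|\Pi a\|^2\ge E/232^2$. By Lemma 1 and the last inequality in (6), for large $C_0$,
$$
\Delta:=\sum_i\Pi_{ii}a_i^2\le\frac db\,C_0dL\le\frac{6400E}{C_0}\le\frac S2 .
$$
Let $M$ be $\Pi$ with its diagonal set to zero, and let $\xi=y-a$. Then
$$T_b=y^\top My=(S-\Delta)+2\xi^\top Ma+\xi^\top M\xi .$$
The last two terms are centered and uncorrelated, because $M$ has zero diagonal. Also, $\|Ma\|^2\le2S+2\Delta\le3S$ and $\|M\|_F^2\le d$. Hence
$$\mathbb E\,T_b\ge S/2,\qquad\operatorname{Var}T_b\le12S+2d .$$
By the middle inequality in (6), the threshold $20\sqrt{dm/b}$ is at most $S/4$ for large $C_0$. Step 3(b) then fails to reject with probability at most $16(12S+2d)/S^2$. The same inequality in (6) makes this at most $0.01$. ∎

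## 4 Bounds on Testing Ising Models

Any two Ising models satisfy (A1) and (A2) with $\mathcal F=\{x_ix_j:i\le j\}$ and $d=1+n(n+1)/2$. We now show that both terms in Theorem 1 are needed for this family.

**Theorem 2 (Converse).** *There are constants $c,n_0>0$ such that the following holds for $n\ge n_0$ and $0<\epsilon\le1/2$. Every closeness test for Ising models on $n$ spins needs more than*
$$\frac{c\,n^2}{\epsilon\log n}$$
*samples. More precisely, there are priors on equal pairs and on $\epsilon$-far pairs under which any test with at most this many samples has true and false positive rates that differ by $O(1/n)$. All models in these priors have parameters of magnitude at most $n^{O(1)}\log(e/\epsilon)$.*

The other term comes from the construction of Paninski (2008).

**Proposition 2.** *For $n\ge8$ and $\epsilon\le1/8$, every identity test for Ising models on $n$ spins needs more than $n/(1000\epsilon^2)$ samples.*

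An identity test can be obtained from a closeness test by sampling from the known model. For $\epsilon>1/8$, the bound of Theorem 2 already dominates $n/\epsilon^2$ up to a constant. Combining the three results gives the following.

**Corollary 1 (Sample complexity).** *For $n\ge n_0$ and $0<\epsilon\le1/2$, the sample complexity $m^*$ of closeness testing for Ising models satisfies*
$$
\frac n{\epsilon^2}+\frac{n^2}{\epsilon\log n}\ \lesssim\ m^*\ \lesssim\ \frac n{\epsilon^2}+\frac{n^2\log^{3/2}(e/\epsilon)}{\epsilon}.
$$
*For $\epsilon\le1/(n\log^{3/2}n)$, both closeness and identity testing have sample complexity $\Theta(n/\epsilon^2)$.*

**Discussion.** Inequality (2) indicates where hard instances must lie: the models have to be far apart while their moments nearly agree, which forces $\Gamma$ to be large. We get such pairs by packing about $n^2/\log^2n$ small linear regressions into one model. The two models share large random regression coefficients and differ only in the intercept. As in the privacy setting of Lin et al. (2021), the parameters reveal this difference but a limited number of generated samples does not.

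The difficulty of comparing two underdetermined regressions is well known; see, for example, Gao and Wang (2022). What we add is that $n$ spins can hold almost $n^2$ independent copies of this problem, each using $O(\log n)$ bits.

### 4.1 Proof of Theorem 2

The packing is done by the following lemma.

**Lemma 6 (Packing).** *Let $8\ell^2\le n$ and $1\le K\le n^2/(64\ell^2)$. There is an injection $\iota:[K]\times\{0,1\}^\ell\to\{0,1\}^n$ with the following property. Let $P(j,\omega)\propto e^{H_j(\omega)}$, where each $H_j$ is a multilinear polynomial of degree at most two with coefficients bounded by $A\ge1$. For every $\delta\in(0,1)$, some Ising model is within total variation distance $\delta$ of $\iota(P)$. Its parameters are bounded by $n^{O(1)}(A+\log(1/\delta))$.*

(Proof in Appendix F.) We also use a standard bound (Vershynin, 2018, Theorem 4.6.1). There is an absolute constant $C$ such that an $s\times k$ matrix of independent uniform signs has smallest singular value at least $\sqrt s-C(\sqrt k+t)$ with probability at least $1-2e^{-t^2}$.

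**Parameters.** Assume $n$ is large, and set
$$
\kappa=\lceil3\log_2n\rceil,\qquad s=\lceil(2C+1)^2\kappa\rceil,\qquad B=\lceil9\log_2n\rceil+1,\qquad\ell=s+B,
$$
$$
K=\Big\lfloor\frac{n^2}{64\ell^2}\Big\rfloor-1,\qquad q=\frac{3\epsilon}2,\qquad\sigma=n^3,\qquad\tau=n^4 .
$$
Let $Z=\{-2^{B-1},\dots,2^{B-1}-1\}$. Identify $\{0,1\}^\ell$ with $\{\pm1\}^s\times Z$ by binary encoding, so that each coordinate is an affine function of the bits. In this proof, $m$ is any sample size with
$$
m\le\frac{\kappa K}{4eq}.\tag{7}
$$
The right side is $\Theta(n^2/(\epsilon\log n))$. Note that $2mq\le\kappa K\le n^2$.

**An idealized model.** For $w=(w_1,\dots,w_K)\in(\mathbb R^s)^K$ and $t\in\{0,\tau\}$, define a distribution $P_{w,t}$ on triples $(j,\xi,z)$ as follows.

- With probability $1-q$, set $j=K+1$ and draw $(\xi,z)$ uniformly from $\{\pm1\}^s\times Z$.
- With probability $q$, draw $j\in[K]$ and $\xi\in\{\pm1\}^s$ uniformly. Let $z$ be the integer nearest to $\langle w_j,\xi\rangle+t+\sigma G$, where $G$ is standard normal.

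Under the prior, the coordinates of $w$ are independent $N(0,n^{12})$. The null pair is $(P_{w,0},P_{w,0})$ and the alternative pair is $(P_{w,0},P_{w,\tau})$.

Consider the event $\{j\le K,\ z-\langle w_j,\xi\rangle\le\tau/2\}$. Since $\tau/\sigma=n$, Chebyshev's inequality applied to this event shows that, for every $w$,
$$
d_{\mathrm{TV}}(P_{w,0},P_{w,\tau})\ge q\,(1-O(n^{-2})).\tag{8}
$$

**The samples hide the intercept.** Call the values $(j,\xi)$ of all $2m$ samples the *design*. It is independent of $w$ and has the same law under both hypotheses. For $j\le K$, let $k_j$ be the number of samples in block $j$. Let $X_j\in\{\pm1\}^{k_j\times s}$ hold their vectors $\xi$, and let $e_j\in\{0,1\}^{k_j}$ mark those drawn from the second distribution.

The count $k_j$ is binomial, with mean at most $\kappa/(2e)$ by (7). Hence
$$\mathbb P[k_j\ge\kappa]\le(e\,\mathbb Ek_j/\kappa)^\kappa\le2^{-\kappa}\le n^{-3}.$$
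Given $1\le k_j\le\kappa$, the singular value bound with $t=\sqrt\kappa$ gives $X_jX_j^\top\succeq I$ with probability at least $1-2n^{-3}$. By a union bound, with probability $1-O(1/n)$ every nonempty block $j\le K$ satisfies
$$k_j\le\kappa\quad\text{and}\quad X_jX_j^\top\succeq I.$$

Fix such a design and average over $w$. Block $K+1$ has the same law under both hypotheses. The unrounded responses in the other blocks are independent across blocks. In block $j$, their law is $N(0,\Sigma_j)$ under the null and $N(\tau e_j,\Sigma_j)$ under the alternative, where
$$\Sigma_j=n^{12}X_jX_j^\top+\sigma^2I\succeq n^{12}I.$$
The log ratio of these two laws is an affine function with gradient $\tau\Sigma_j^{-1}e_j$. By (1), the total symmetrized divergence is
$$
\sum_{j\le K}\tau^2e_j^\top\Sigma_j^{-1}e_j\le n^8\cdot n^{-12}\cdot\kappa K\le n^{-2}.
$$
We now apply Pinsker's inequality, round the responses, and average over the design. This shows that the laws of the full data under the two hypotheses are at total variation distance $O(1/n)$.

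The event $\|w\|_\infty>n^7$ has probability at most $2Ks\,e^{-n^2/2}$. The $O(1/n)$ bound therefore remains valid after we condition the prior on $\|w\|_\infty\le n^7$, which we now do.

**Passing to Ising models.** Let $\varphi$ be the density of $N(0,\sigma^2)$. On $[K+1]\times\{\pm1\}^s\times Z$, define positive weights
$$
F_{w,t}(j,\xi,z)=\begin{cases}\dfrac q{K2^s}\,\varphi\big(z-\langle w_j,\xi\rangle-t\big),&j\le K,\\[2mm](1-q)\,2^{-\ell},&j=K+1.\end{cases}
$$
For each $j$, the function $\log F_{w,t}$ is a polynomial of degree at most two in the $\ell$ bits. Its coefficients are bounded by $n^{O(1)}\log(e/\epsilon)$.

For every real $\theta$,
$$
\sum_{z\in\mathbb Z}\Big|\varphi(z-\theta)-\int_{z-1/2}^{z+1/2}\varphi(u-\theta)\,du\Big|\le\int|\varphi'|\le\frac1\sigma .
$$
Moreover, $|\langle w_j,\xi\rangle+t|\le2n^8$ and $2^{B-1}\ge n^9$, so a rounded response falls outside $Z$ with probability at most $1/\sigma$. Thus $\|F_{w,t}-P_{w,t}\|_1\le2q/\sigma$. After normalization, $F_{w,t}$ is within total variation distance $2q/\sigma$ of $P_{w,t}$.

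Apply Lemma 6 to the normalized $F_{w,t}$, with $K+1$ blocks and $\delta=q/\sigma$. Call the resulting Ising model $\mu_{w,t}$. The injection $\iota$ does not depend on $w$ or $t$, so (8) gives
$$
d_{\mathrm{TV}}(\mu_{w,0},\mu_{w,\tau})\ge q\,(1-O(n^{-2}))-6q/\sigma\ge\epsilon .
$$
Extend $\iota$ arbitrarily to triples with $z\notin Z$. Then $d_{\mathrm{TV}}(\mu_{w,t},\iota(P_{w,t}))\le3q/\sigma$. Replacing the encoded idealized samples by Ising samples changes the law of the data by at most $6mq/\sigma\le3/n$.

The data laws for the random pairs $(\mu_{w,0},\mu_{w,0})$ and $(\mu_{w,0},\mu_{w,\tau})$ are therefore at total variation distance $O(1/n)$. This distance bounds the difference between the true and false positive rates of any test. A valid test needs a difference of at least $1/3$. ∎

### 4.2 Proof of Proposition 2

Let $\ell=1$ and $K=\lfloor n^2/64\rfloor\ge n^2/128$. Let $P_0$ be uniform on $[K]\times\{0,1\}$. For $\zeta\in\{\pm1\}^K$, define
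$$P_\zeta(j,\omega)=\frac{1+4\epsilon\zeta_j(2\omega-1)}{2K},$$
so that $d_{\mathrm{TV}}(P_\zeta,P_0)=2\epsilon$. For independent uniform $\zeta,\zeta'$,
$$
1+\chi^2\big(\mathbb E_\zeta P_\zeta^{\otimes m}\,\big\|\,P_0^{\otimes m}\big)=\mathbb E\Big(1+\frac{16\epsilon^2}K\langle\zeta,\zeta'\rangle\Big)^m\le\exp\Big(\frac{128\epsilon^4m^2}K\Big).
$$
If $m\le n/(1000\epsilon^2)$, the two data laws are at total variation distance less than $0.1$.

Every function of one bit is affine, so Lemma 6 applies. With $\delta=\epsilon^2/n$, it gives Ising models $\mu_0$ and $\mu_\zeta$ at distance at least $2\epsilon-2\delta\ge\epsilon$. Their data laws are at distance at most $0.1+2m\delta<1/3$. Hence no test of identity to $\mu_0$ succeeds with $m$ samples. ∎

## 5 Discussion

Up to logarithmic factors, comparing two Ising models takes $n^2/\epsilon+n/\epsilon^2$ samples. The second term is the cost of detecting a weak signal spread over order $n^2$ parameters. The first is the cost of detecting a change on an $\epsilon$ fraction of the mass when unknown shared parameters conceal it. Theorem 1 shows that, up to a factor $\log^{3/2}(e/\epsilon)$, no exponential family of the same dimension has any further cost.

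**Limitations and future work.**

(1) A logarithmic gap remains. It is $O(\log n)$ for constant $\epsilon$, at most $O(\log^{5/2}n)$ in general, and constant for $\epsilon\le1/(n\log^{3/2}n)$.

(2) Algorithm 1 is not computationally efficient. Our results concern the number of samples only.

(3) Theorem 2 needs both models to be unknown. For identity testing, our upper bound is optimal at high accuracy, but we do not determine the sample complexity at constant $\epsilon$.

(4) The hard models have polynomially large interactions of both signs. We do not determine how the sample complexity varies with the interaction strength, or its value for ferromagnetic models.

## References

- Y. Bai, T. Ma, and A. Risteski. Approximability of discriminators implies diversity in GANs. *ICLR*, 2019.
- I. Bezáková, A. Blanca, Z. Chen, D. Štefankovič, and E. Vigoda. Lower bounds for testing graphical models: colorings and antiferromagnetic Ising models. *JMLR*, 2020.
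- M. Bun, R. Desai, and R. Ferreira Pinto Jr. Testing distributions against bounded distinguishers. arXiv:2607.15645, 2026.
- C. Canonne, I. Diakonikolas, D. Kane, and A. Stewart. Testing Bayesian networks. *COLT*, 2017.
- C. Canonne, Y. Pote, J. Scarlett, and J. Q. Yang. Entropy equivalence testing. arXiv:2605.23225, 2026.
- S.-O. Chan, I. Diakonikolas, G. Valiant, and P. Valiant. Optimal algorithms for testing closeness of discrete distributions. *SODA*, 2014.
- M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.
- C. Daskalakis, N. Dikkala, and G. Kamath. Testing Ising models. *IEEE Transactions on Information Theory*, 2019.
- C. Daskalakis and Q. Pan. Square Hellinger subadditivity for Bayesian networks and its applications to identity testing. *COLT*, 2017.
- L. Devroye, A. Mehrabian, and T. Reddad. The minimax learning rates of normal and Ising undirected graphical models. *Electronic Journal of Statistics*, 2020.
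- A. Gangrade, B. Nazer, and V. Saligrama. Limits on testing structural changes in Ising models. *NeurIPS*, 2020.
- F. Gao and T. Wang. Two-sample testing of high-dimensional linear regression coefficients via complementary sketching. *Annals of Statistics*, 2022.
- Y. Ingster, A. Tsybakov, and N. Verzelen. Detection boundary in sparse regression. *Electronic Journal of Statistics*, 2010.
- Z. Lin, V. Sekar, and G. Fanti. On the privacy properties of GAN-generated samples. *AISTATS*, 2021. arXiv:2206.01349.
- R. Ma, T. T. Cai, and H. Li. Global and simultaneous hypothesis testing for high-dimensional logistic regression models. *JASA*, 2021.
- A. Marcus, D. Spielman, and N. Srivastava. Interlacing families II: mixed characteristic polynomials and the Kadison–Singer problem. *Annals of Mathematics*, 2015.
- S. Nitzan, A. Olevskii, and A. Ulanovskii. Exponential frames on unbounded sets. *Proceedings of the AMS*, 2016.
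- L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 2008.
- J. Qin. Inferences for case-control and semiparametric two-sample density ratio models. *Biometrika*, 1998.
- I. G. Rosenberg. Reduction of bivalent maximization to the quadratic case. *Cahiers du Centre d'Études de Recherche Opérationnelle*, 1975.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- P. Zhang, Q. Liu, D. Zhou, T. Xu, and X. He. On the discrimination-generalization tradeoff in GANs. *ICLR*, 2018.

## Appendix

### A Proof of Lemma 1

We include a short proof for completeness. Assume $U\neq\{0\}$ and fix $\gamma>0$. For $w\in[0,1]^m$ and $W=\operatorname{diag}(w)$, define
$$\tau_i(w)=\max_{f\in U,\ \|f\|=1}\frac{w_i^2f_i^2}{\|Wf\|^2+\gamma\|f\|^2}.$$
Each $\tau_i$ is continuous in $w$ and nonincreasing in $w_j$ for $j\ne i$.

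Let $(f^{(k)})_k$ be a basis of $U$ that is orthonormal for the quadratic form in the denominator. Then $\tau_i(w)=\sum_kw_i^2(f_i^{(k)})^2$, so
$$\sum_i\tau_i(w)=\sum_k\|Wf^{(k)}\|^2\le d.$$

The set of $w$ with all $\tau_i(w)\le\lambda$ is compact and contains $0$. Choose $w$ in this set to maximize $\sum_iw_i$. If $w_i<1$, then $\tau_i(w)=\lambda$, since otherwise we could increase $w_i$. Hence at most $d/\lambda$ weights differ from $1$.

Now let $\gamma\to0$ along a sequence on which the weights converge. The limit still has at most $d/\lambda$ weights different from $1$. It satisfies $w_i^2f_i^2\le\lambda\|Wf\|^2$ for all $f\in U$ and all $i$. ∎

### B Proof of Lemma 2

We use Corollary 1.5 of Marcus et al. (2015) with two parts. It states that if $\sum_iu_iu_i^\top=I$ and $\|u_i\|^2\le\delta$ for all $i$, then the indices split into two sets, over each of which $\sum u_iu_i^\top$ has operator norm at most $(1/\sqrt2+\sqrt\delta)^2$. The two sums add to $I$. For $\delta\le1/4$, each is therefore at least $\frac12(1-4\sqrt\delta)I$. We iterate this halving step, as in Nitzan et al. (2016).

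Write $r=2^J$ and $\lambda=1/(800r)$, and let $v_R$ be the restriction of $v$ to $R\subseteq[m]$. For $0\le j\le J$, let
$$\beta_j=1-4\sum_{i=1}^j\sqrt{2^i\lambda}\ \ge\ 1-\frac{4\sqrt{r\lambda}}{1-2^{-1/2}}\ \ge\ \frac12 .$$
We claim that $[m]$ can be partitioned into $2^j$ sets $R$, each satisfying
$$\|v_R\|^2\ge\beta_j2^{-j}\|v\|^2\quad\text{for all }v\in U'.$$

This is trivial for $j=0$. Let $R$ be a part at level $j<J$. Then $v_i^2\le\delta\|v_R\|^2$ for all $v\in U'$ and $i\in R$, where $\delta=2^{j+1}\lambda\le1/800$. Apply the halving step to the rows of a matrix whose columns are an orthonormal basis of $\{v_R:v\in U'\}$. Since $\beta_j(1-4\sqrt\delta)\ge\beta_{j+1}$, both halves satisfy the claim at level $j+1$.

At level $J$ we have $r$ parts, each with $\|v_R\|^2\ge\|v\|^2/(2r)$. For each part $R$, let $A_R:\mathbb R^R\to U'$ be the pseudoinverse of the map $v\mapsto v_R$. Then $A_Rv_R=v$ for $v\in U'$, and $\|A_R\|_{\mathrm{op}}^2\le2r$. For $i\in R$, let $\phi_i$ be the image of the $i$-th coordinate vector under $A_R$.

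Given $v\in U'$, some part $R$ satisfies $\sum_{i\in R}\min\{v_i^2,1\}\le\mathcal E(v)/r$. Set
$$g=\sum_{i\in R:\,|v_i|\le1}v_i\phi_i,\qquad h=\sum_{i\in R:\,|v_i|>1}v_i\phi_i .$$
Then $g+h=v$ and $\|g\|^2\le2r\cdot\mathcal E(v)/r=2\mathcal E(v)$. The sum defining $h$ has at most $\mathcal E(v)/r$ terms. ∎

### C Proof of Lemma 3

Whenever $v_i\ne0$, the numbers $a_i$ and $v_i$ have the same sign. Also,
$$|a_i|\ge\tanh|v_i|\ge\tfrac34\min\{|v_i|,1\}.$$
Let $u'=g+\operatorname{clip}(h)$. We show that for every $i$,
$$a_iu_i'\ge\tfrac34\min\{v_i^2,1\}-g_i^2/8 .$$

- If $|h_i|\le25$, then $u_i'=v_i$. Hence $a_iu_i'\ge\frac34\min\{v_i^2,1\}$.
- If $|h_i|>25$ and $|g_i|\le24$, then $u_i'$ and $v_i$ both have the sign of $h_i$ and magnitude at least $1$. Hence $a_iu_i'\ge3/4$.
- If $|h_i|>25$ and $|g_i|>24$, then $a_iu_i'\ge-|g_i|-25\ge\frac34-g_i^2/8$.

Summing over $i$ gives $\langle a,u'\rangle\ge3E/4-2E/8=E/2$.

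Next, $|\operatorname{clip}(h_i)|\le25\min\{|v_i|,1\}+|g_i|$, so
$$\|u'\|\le25\sqrt E+2\|g\|\le28\sqrt E.$$

Finally, $\|u-u'\|_\infty\le\eta$. Replacing $u'$ by $u$ changes the inner product with $a$ by at most $m\eta\le E/4$. It changes the norm by at most $\eta\sqrt m\le\sqrt E$. ∎

### D Proof of Lemma 4

The vector $Q(h)$ is determined by the $N=50m/\eta$ predicates $h_i\ge j\eta$, where $i\in[m]$ and $j$ is an integer with $-25/\eta<j\le25/\eta$. We show that $V$ shatters no $k+1$ of them.

Write $k+1$ of the predicates as $l_p(h)\ge t_p$, with each $l_p$ linear. There is a nonzero vector $c$ with $\sum_pc_pl_p=0$ on $V$. Hence $c_*:=\sum_pc_p(l_p(h)-t_p)$ is constant on $V$.

If some $h\in V$ satisfies exactly the predicates with $c_p>0$, then $c_*\ge0$, strictly if some $c_p<0$. If some $h\in V$ satisfies exactly those with $c_p<0$, then $c_*\le0$, strictly if some $c_p>0$. Since $c\ne0$, these two patterns cannot both occur.

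The Sauer–Shelah lemma now bounds the number of patterns by $(eN/k)^k$. ∎

### E Proof of Lemma 5

Let $\alpha_1\ge\dots\ge\alpha_m$ be the sorted values of $|\tanh f_i|$. The smallest element $b_0$ of $\mathcal B$ is at most $\epsilon m/8$. The indices below $2b_0$ therefore contribute at most $\epsilon m/4$ to $\sum_i\alpha_i$. The intervals $[2b,4b)$ with $b\in\mathcal B$ cover the remaining indices, so
$$\sum_{b\in\mathcal B}b\,\alpha_{2b}\ge\epsilon m/8 .$$

Let $\omega_b=1/L+(b/m)^{1/4}$. Then
$$\sum_{b\in\mathcal B}\omega_b\le4+\frac{2^{-1/4}}{1-2^{-1/4}}\le10,$$
so some $b\in\mathcal B$ satisfies $b\,\alpha_{2b}\ge\epsilon m\,\omega_b/80$.

At least $b$ of the $2b$ largest coordinates have weight $1$ in $W$. Since $\min\{t^2,1\}\ge\tanh^2t$,
$$\mathcal E(Wf)\ge b\,\alpha_{2b}^2\ge\frac{\epsilon^2m^2\omega_b^2}{6400\,b}.$$
The lemma follows because $\omega_b^2\ge L^{-2}+\sqrt{b/m}$. ∎

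### F Proof of Lemma 6

Let $I=\lfloor n/2\rfloor$ and $J=\lfloor n/(8\ell^2)\rfloor$, so that $IJ\ge K$. Identify $[K]$ with a subset $\mathcal K\subseteq[I]\times[J]$. We use the following spins:

- row indicators $\alpha_i$ for $i\le I$, and column indicators $\beta_j$ for $j\le J$;
- data bits $\omega_k$ for $k\le\ell$;
- product bits $\pi_{kl}$ and $\gamma_{jkl}$ for $k\le l\le\ell$ and $j\le J$.

There are at most $I+4J\ell^2\le n$ of them. Call a configuration *valid* if all of the following hold:

- exactly one $\alpha_i$ and exactly one $\beta_j$ equal $1$, and $(i,j)\in\mathcal K$;
- $\pi_{kl}=\omega_k\omega_l$ and $\gamma_{jkl}=\beta_j\pi_{kl}$ for all indices;
- all unused spins are $0$.

Valid configurations are in bijection with $\mathcal K\times\{0,1\}^\ell$. This defines $\iota$.

For bits $x,y,z$, the polynomial $D(x,y,z)=xy-2xz-2yz+3z$ is $0$ if $z=xy$ and at least $1$ otherwise (Rosenberg, 1975). Let $\Phi$ be the sum of the unused spins plus
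$$
\Big(\sum_i\alpha_i-1\Big)^2+\Big(\sum_j\beta_j-1\Big)^2+\sum_{(i,j)\notin\mathcal K}\alpha_i\beta_j+\sum_{k\le l}D(\omega_k,\omega_l,\pi_{kl})+\sum_{j,\,k\le l}D(\beta_j,\pi_{kl},\gamma_{jkl}).
$$
Then $\Phi$ is quadratic. It vanishes on valid configurations and is at least $1$ on all others.

Write the polynomial of block $(i,j)$ as $c_{ij}+\sum_{k\le l}c_{ijkl}\,\omega_k\omega_l$, using $\omega_k^2=\omega_k$. Define
$$H=\sum_{(i,j)\in\mathcal K}\alpha_i\Big(c_{ij}\beta_j+\sum_{k\le l}c_{ijkl}\,\gamma_{jkl}\Big).$$
This function is quadratic in the spins and satisfies $|H|\le n^2A$ everywhere. On a valid configuration, it equals the polynomial of the selected block evaluated at $\omega$.

Consider the Ising model proportional to $e^{H-\Lambda\Phi}$, where $\Lambda=2n^2A+n+\log(1/\delta)$. Conditioned on validity, it is exactly $\iota(P)$. The invalid configurations have total probability at most $2^ne^{2n^2A-\Lambda}\le\delta$. The coefficients of $\Phi$ are $O(n)$, which gives the stated bound on the parameters. ∎
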